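\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\spnewtheorem{observation}{Observation}{\bf}{\it}

\begin{document}

\title{Bisection Width of Product Networks:\\ Exactness of the Product Formula is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The bisection width of a product network is usually derived from its factors. If a graph $G$ has an even number $k$ of nodes, cutting one dimension of the Cartesian power $G^d$ gives $BW(G^d)\le BW(G)\,k^{d-1}$. Arjona Aroca and Fern\'andez Anta proved a lower bound, based on the congestion of $G$, that matches this formula for paths and rings. We show how far such results can be improved. It is undecidable whether the formula is exact for all $d$, even for connected graphs of maximum degree $4$ whose two bounds differ by a factor of at most $1+\varepsilon$, for any fixed $\varepsilon>0$. Hence no computable test recognizes all the exact cases, and the first dimension in which the formula fails has no computable bound. We also construct a graph for which $\lim_d BW(G^d)/k^{d-1}$ is transcendental, so that $BW(G^d)$ satisfies no linear recurrence with constant coefficients. In contrast, for connected graphs of even order this limit can be approximated to any precision.
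\end{abstract}

\section{Introduction}

The bisection width of a network is the least number of links whose removal separates it into two halves. It limits the traffic that the network can carry, and it is a standard measure for comparing topologies. Many topologies, including arrays, tori and hypercubes, are Cartesian powers $G^d$ of a small graph $G$. One would like to analyze $G$ once and obtain the bisection width of all its powers.

Arjona Aroca and Fern\'andez Anta \cite{AF} gave a general method for doing so. When $G$ has an even number $k$ of nodes, their bounds are
\begin{equation}\label{eq:AF}
\frac{r}{4\beta_r(G)}\,k^{d-1}\;\le\; BW(G^d)\;\le\; BW(G)\,k^{d-1},
\end{equation}
where $\beta_r(G)$ is the normalized congestion of $G$ with multiplicity $r$. We call the right-hand side the \emph{product formula}. If the two bounds agree, a single routing in $G$ proves that this formula is exact in every dimension. If they do not, one may hope to replace congestion by a finer parameter that works whenever the formula is exact, and to find another closed formula in the remaining cases. We prove that neither is possible.

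\subsection{Related work}

Azizo\u{g}lu and E\u{g}ecio\u{g}lu \cite{AE} found the bisection width of all arrays. Building on their work, \cite{AF} obtained it for tori and for several products of trees, paths and rings, and bounded it for BCube. General isoperimetric inequalities for products were given by Chung and Tetali \cite{CT} and, more recently, by Diskin and Samotij \cite{DS}.

Several questions about all the powers of a graph are known to reduce to a finite check. By the local-global principle of Ahlswede and Cai \cite{AC}, if the lexicographic order solves the edge-isoperimetric problem in $G^2$ for all set sizes, then it does so in every $G^d$. This principle has been extended to other orders \cite{BKL,Kuz}. For a connected regular graph, \cite{DS} gives a finite criterion that decides whether the sets $\{u\}^t\times V(G)^{d-t}$ have minimum boundary in all powers. Our result shows that there is no such criterion for bisections.

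Computing the bisection width of a given graph is NP-hard \cite{GJS}, but we know of no earlier undecidability result for cuts in Cartesian powers. The closest results in spirit concern other parameters. Alon and Lubetzky \cite{AL} showed that independence numbers of strong powers can jump arbitrarily late. Hatami and Norine \cite{HN} proved that inequalities between homomorphism densities are undecidable, and Mubayi and Terry \cite{MT} met transcendental constants in an extremal problem for multigraphs.

Our proof borrows some classical ideas. Rewriting a word as a queue goes back to Post \cite{Post}, and storing words in the digits of probabilities is familiar from probabilistic automata \cite{Paz}. The cuts that we use are decision lists \cite{Riv}, as are the optimal bisections of odd arrays in \cite{AE}. Lemma~\ref{lem:peel} is an elementary relative of the Friedgut--Kalai--Naor theorem \cite{FKN}. The approximation result is a short consequence of Friedgut's junta theorem \cite{Fri,ST}.

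\subsection{Contributions}

Let $G$ have an even number $k$ of nodes. A bisection of $G^d$ extends to one of $G^{d+1}$ with $k$ times as many links. Hence the sequence
$$
b_d(G)=BW(G^d)/k^{d-1}
$$
is nonincreasing and has a limit $b_\infty(G)$. We say that $G$ is \emph{stable} if the product formula is exact for all $d$, that is, if $b_\infty(G)=BW(G)$. We say that $G$ is \emph{$\varepsilon$-tight} if, for some $r$, the upper bound in (\ref{eq:AF}) is at most $1+\varepsilon$ times the lower bound. Every $0$-tight graph is stable.

Our main result (Theorem~\ref{thm:undec}) is that, for every fixed $\varepsilon>0$, stability is undecidable for connected $\varepsilon$-tight graphs of maximum degree $4$. Thus every effective improvement of the lower bound in (\ref{eq:AF}) misses some stable graph, even among the graphs for which that bound is already almost exact. The same class contains a graph with $b_\infty(G)$ transcendental (Theorem~\ref{thm:trans}). The obstacle concerns only exact values, since $b_\infty(G)$ can be approximated to any precision for every connected $G$ of even order (Theorem~\ref{thm:approx}). Table~\ref{tab:results} collects these results. With duplex links of equal capacity they also hold for the bisection bandwidth, measured in units of that capacity.

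\begin{table}[tb]
\caption{Powers of a connected factor graph of even order}
\label{tab:results}
\centering
\begin{tabular}{|l|c|l|}
\hline
\textbf{Factor graph $G$} & \textbf{Ratio of the bounds in (\ref{eq:AF})} & \textbf{Value of $b_\infty(G)$}\\
\hline
Path or ring \cite{AF} & $1$ & $BW(G)$\\
\hline
Built from a machine that never halts & $\le 1+\varepsilon$ & $BW(G)$\\
\hline
Built from a machine that halts & $\le 1+\varepsilon$ & less than $BW(G)$\\
\hline
Built from a growing counter & $\le 1+\varepsilon$ & transcendental\\
\hline
Arbitrary & arbitrary & approximable\\
\hline
\end{tabular}
\end{table}

In our construction, a bisection that beats the product formula must be close to a combination of three decision lists. The requirement that the two sides have equal size forces these lists, digit by digit, to spell the transitions of a machine, the letters that it writes to a queue, and the letters that it claims to read. One weak link makes the cut cheapest when the letters read agree with those written. The value of $b_\infty$ then records the whole computation.

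Section~\ref{sec:defs} contains the definitions. Section~\ref{sec:bounds} gives general bounds that let us work with weighted networks. The construction is analyzed in Section~\ref{sec:sim} and applied in Section~\ref{sec:limits}. Section~\ref{sec:concl} lists open problems.

\section{Definitions}
\label{sec:defs}

\subsection{Graphs and bisections}

Graphs are finite, simple and undirected. The \emph{bisection width} $BW(G)$ of a graph of even order $k$ is the least number of links between a set of $k/2$ nodes and its complement. For such graphs it equals the \emph{central cut} $CC(G)$ of \cite{AF}. The power $G^d$ has node set $V(G)^d$. Two nodes are adjacent if they differ in exactly one coordinate and are adjacent in $G$ in that coordinate. A \emph{line} in dimension $i$ is obtained by fixing all coordinates except the $i$th.

Choose $r$ paths between every unordered pair of nodes of $G$, so as to minimize the largest number of paths through a link. This minimum is the congestion $m_r(G)$. For even $k$, the \emph{normalized congestion} is $\beta_r(G)=m_r(G)/k^2$.

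\subsection{Weighted factor and product networks}

\begin{definition}
A \emph{weighted network} is a connected graph with positive rational node masses $\mu(v)$ of sum $1$ and positive rational link weights $w(u,v)$. A \emph{cut} is a function $f$ from its nodes to $\{-1,1\}$. Its \emph{weight} $W(f)$ is the total weight of the links whose ends get different values. Its \emph{penalized weight} is $W^*(f)=W(f)+2|\E f|$, where $\E$ is the mean under $\mu$.
\end{definition}

In a Cartesian product of weighted networks the masses multiply, and a link $\{x,x'\}$ in dimension $i$ has weight $w_i(x_i,x_i')\prod_{j\ne i}\mu_j(x_j)$. This product is associative. We have $W(f)=\sum_iW_i(f)$, where $W_i(f)$ is the expected weight of the cut that $f$ induces on the $i$th factor along a random line. Neither $W$ nor $\E$ changes when unused coordinates are added. If $f^v$ is the \emph{slice} obtained by fixing $x_i=v$, then
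\begin{equation}\label{eq:slice}
W(f)=W_i(f)+\sum_v\mu_i(v)\,W(f^v).
\end{equation}

Let $\Var_i$ and $\Pr_i$ denote variance and probability along a line in dimension $i$, and let $H(p)=p\ln(1/p)$. We use three standard inequalities, in which $\sigma\in\{-1,1\}$:
\begin{align}
\Var f&\le\textstyle\sum_i\E\Var_if,\label{eq:ES}\\
2\Var f&\le\textstyle\sum_i\E\Var_if+\sum_i\Var\big(\E[f\mid x_i]\big),\label{eq:ES2}\\
H(\Pr[f=\sigma])&\le\textstyle\sum_i\E\,H(\Pr_i[f=\sigma]).\label{eq:ent}
\end{align}
The first two follow from the orthogonal decomposition $f=\sum_Sf_S$ \cite[Sect.~8.3]{OD}. Indeed, $\Var f=\sum_{S\neq\emptyset}\|f_S\|^2$, while the two sums in (\ref{eq:ES2}) are $\sum_S|S|\,\|f_S\|^2$ and $\sum_{|S|=1}\|f_S\|^2$. The third is the subadditivity of entropy \cite[Chap.~4]{BLM}, applied to an indicator function.

\subsection{Queue machines}

\begin{definition}
A \emph{queue machine} $M$ has a finite nonempty alphabet $\Sigma$, a finite set $Q$ of states, each either \emph{idle} or \emph{reading}, and an initially empty queue. At each step $t=0,1,\dots$, in state $q$, it first appends a letter $u(q)\in\Sigma$ to the queue. If $q$ is reading, it then removes the front letter $v$ and moves to a state $\delta(q,v)$. If $q$ is idle, it moves to a state $\delta(q,\square)$, where $\square\notin\Sigma$. The initial state $q_0$ and its successor are required to be idle.
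\end{definition}

A \emph{transition} is a pair $(q,v)$ with $q$ reading and $v\in\Sigma$, or with $q$ idle and $v=\square$. The function $\delta$ is defined on all transitions, so the machine runs forever. We write $I(M)$ for the set of steps at which it is idle. We will compare this set with
$$
I_0=\{t\ge0: t\not\equiv2 \pmod 3\}.
$$

\section{Bounds on the bisection width of powers of clustered arrays}
\label{sec:bounds}

We first show how a graph of maximum degree $4$ can imitate a weighted network in all dimensions at once.

Let $X$ be a weighted network with at least two nodes. Let $c$ be a positive integer such that all $c\mu(v)$ and $c\,w(u,v)$ are integers. Put $\ell=\max_v\sum_uc\,w(u,v)$, and let $N\ge\max\{5\ell^2,8c\}$ be even.

\begin{definition}
The \emph{clustered array} $G(X,c,N)$ contains, for each node $v$ of $X$, a two-dimensional array $A_v$ with $N$ rows and $Nc\mu(v)$ columns. For each link $\{u,v\}$ of $X$, the arrays $A_u$ and $A_v$ are joined by $c\,w(u,v)$ links, called \emph{bridges}. The ends of the bridges, called \emph{ports}, are distinct. The $j$th port of an array lies in its top row, in column $j(2\ell+1)$.
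\end{definition}

This graph $G$ is connected, has maximum degree $4$, and has an even number $k=cN^2$ of nodes. The array $A_v$ holds a fraction $\mu(v)$ of them. Every port has $2\ell$ port-free columns on each side.

\subsection{Lower bound}

\begin{lemma}\label{lem:port}
Let $\phi:A_v\to\{-1,1\}$ cut $e$ links of $A_v$, and let $Y$ be a uniform node of $A_v$. Then $\sum_p\Pr[\phi(p)\ne\phi(Y)]\le 3e/4$, where $p$ ranges over the ports of $A_v$.
\end{lemma}

\begin{proof}
There are at most $\ell$ ports, so we may assume that $e<2\ell$. Then $\phi$ is constant on some row and on some column, and all constant rows and columns have the same value $\sigma$. Choose a constant column between each two consecutive ports, one before the first port, and one after the last. A port of value $-\sigma$ forces two cut links in the top row between the chosen columns next to it. So at most $e/2$ ports have value $-\sigma$. At most $e$ rows are nonconstant, so $\Pr[\phi(Y)=-\sigma]\le e/N$. The sum is therefore at most $e/2+\ell e/N\le3e/4$. \qed
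\end{proof}

\begin{theorem}\label{thm:lower}
For $G=G(X,c,N)$ and all $d$, we have $b_d(G)\ge c\min_fW^*(f)$, where $f$ ranges over the cuts of $X^d$.
\end{theorem}

\begin{proof}
Let $F:V(G)^d\to\{-1,1\}$ be a minimum bisection. Suppose that it cuts $e_B$ copies of bridges and $e_A$ copies of array links. Choose independent uniform nodes $Y_{i,v}\in A_v$, for all dimensions $i$ and nodes $v$ of $X$, and put
$$
f(x)=F(Y_{1,x_1},\dots,Y_{d,x_d}).
$$
We write $\E_Y$ for the expectation over these choices.

Let $\phi$ be the restriction of $F$ to a line in dimension $i$, and let $\{p,p'\}$ be a bridge from $A_u$ to $A_v$. If $\phi(Y_{i,u})\ne\phi(Y_{i,v})$, then $\phi$ separates $Y_{i,u}$ from $p$, or $p$ from $p'$, or $p'$ from $Y_{i,v}$. Also, $Y_{j,x_j}$ is uniform in $V(G)$ when $x_j$ has distribution $\mu$. Summing over bridges and lines and applying Lemma~\ref{lem:port}, we get
$$
c\,k^{d-1}\,\E_YW(f)\le e_B+\tfrac34e_A .
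$$

Now consider the block $B_x=A_{x_1}\times\dots\times A_{x_d}$. Let $m_x$ be the mean of $F$ on it, and let $e_x$ be the number of its links that are cut. Then $\E_Y|f(x)-m_x|=1-m_x^2$, which is the variance of $F$ on $B_x$. The block is a product of $2d$ paths with at most $cN$ nodes each. At most $e_x$ lines of this product are nonconstant, so (\ref{eq:ES}) bounds the variance by $cNe_x/|B_x|$. Since $\sum_x\mu(x)m_x=0$ and $\mu(x)=|B_x|/k^d$,
$$
2c\,k^{d-1}\,\E_Y|\E f|\le 2c\,k^{d-1}\cdot\frac{cNe_A}{k^d}=\frac{2c}{N}\,e_A\le\tfrac14e_A .
$$
Adding the two estimates gives $c\,k^{d-1}\E_YW^*(f)\le e_A+e_B=BW(G^d)$. \qed
\end{proof}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
For $G=G(X,c,N)$ and every cut $f$ of $X^d$, we have $b_d(G)\le c\,W(f)+2dk\,|\E f|$.
\end{theorem}

\begin{proof}
Give the whole block $B_x$ the value $f(x)$. This cuts $c\,k^{d-1}W(f)$ links. Then move $k^d|\E f|/2$ nodes to the smaller side. Each of them has degree at most $4d$. \qed
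\end{proof}

\section{Products that simulate a queue machine}
\label{sec:sim}

Throughout this section $M$ is a fixed queue machine. We define its factors, describe the cuts of small weight in their products, and then compute the congestion, the central cut and the limit $b_\infty$.

\subsection{Factor and product graphs}

Let $\eta=10^{-9}$ and $m=|Q|+|\Sigma|+1$. Let $\gamma$ be the reciprocal of a positive integer, with $10(m+1)\gamma\le\eta$. Give the elements $y$ of $Q\cup\Sigma\cup\{\square\}$ distinct \emph{codes} $\xi(y)\in\{10\gamma,20\gamma,\dots,10m\gamma\}$. Put
$$
\lambda=\gamma^3,\qquad \kappa=\gamma^8,\qquad \theta=\frac{\xi(\square)}{1-\lambda},\qquad
\omega(I)=(1-\theta^2)(1-\lambda)\sum_{t\in I}\lambda^t .
$$
Then $0\le\omega(I)\le1$ for every set $I$ of steps, and $\omega(I_0)$ is rational.

The \emph{control digraph} has the states of $M$ as nodes. For each transition $e=(q,v)$ it has two more nodes $e',e''$ and three labelled arcs
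$$
q\xrightarrow{\;e\;}e'\xrightarrow{\;u(q)\;}e''\xrightarrow{\;v\;}\delta(q,v).
$$
We extend $\xi$ to the new nodes by $\xi(e'')=\xi(v)+\gamma\xi(\delta(q,v))$ and $\xi(e')=\xi(u(q))+\gamma\xi(e'')$. Each label gets a \emph{bias}: $a_y=\xi(y)$ for $y\in\Sigma\cup\{\square\}$, and $a_e=\xi(q)-\gamma\xi(e')$. Thus
\begin{equation}\label{eq:arc}
\xi(z)=a_y+\gamma\,\xi(z')\qquad\text{for every arc } z\xrightarrow{\;y\;}z'.
\end{equation}

Every factor has two \emph{poles}, $+$ and $-$, and its other nodes are called \emph{inner}. The masses of the poles are determined by the inner masses and by the bias $\mu(+)-\mu(-)$. The factors have the following \emph{types}.

\begin{itemize}
\item Type $K$ has only the two poles, joined by a link of weight $1$. Its bias is $a_K=0$.
\item There is a \emph{path type} $y$ for each transition and for each element of $\Sigma\cup\{\square\}$. It has bias $a_y$ and one inner node of mass $\lambda$, joined to each pole by a link of weight $1-\lambda$.
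\item Type $R$ has bias $a_R=-\gamma\xi(q_0)$ and inner nodes $o_0,o_1,o_2$ of masses $\gamma,\gamma^2,\gamma^3$. Let $s=\gamma+\gamma^2+\gamma^3$ and $h=(1-s-\kappa\omega(I_0))/3$. The link weights are
$$
w(\pm,o_0)=h,\quad w(\pm,o_1)=h\mp\kappa\theta,\quad w(\pm,o_2)=h\pm\kappa\theta,\quad w(o_1,o_2)=2\kappa .
$$
\end{itemize}

\begin{definition}
The weighted network $X_M$ is the product of one factor of each type. The graph $G_M$ is the clustered array $G(X_M,c,N)$, where $c$ and then $N$ are the least admissible values with $N\ge4c/\gamma$.
\end{definition}

\begin{observation}\label{obs:factors}
In every factor the inner mass is at most $2\gamma$, each pole has mass at least $1/3$, and the total link weight is at most $3$. A cut that separates the poles has weight at least $1-2\gamma$. Every other nonconstant cut has weight at least $1/2$.
\end{observation}

\begin{observation}\label{obs:digits}
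Let $z$ be a node of the control digraph, $y$ a type, and $\sigma=\pm1$. If $|\sigma a_y-\xi(z)|\le6\gamma$, then $\sigma=1$ and $y$ labels an arc leaving $z$.
\end{observation}

To see the latter, note that $\xi(z)$ and $a_y$ have absolute value at most $\eta$, and each lies within $\gamma$ of a multiple of $10\gamma$. For $z=q,e',e''$, with $e=(q,v)$, this multiple is the code of $q$, $u(q)$, $v$, respectively. For $a_y$ it is the code of $y$ if $y\in\Sigma\cup\{\square\}$, the code of $q$ if $y$ is a transition from $q$, and $0$ if $y\in\{K,R\}$. The hypothesis forces the multiples nearest to $\sigma a_y$ and to $\xi(z)$ to be equal.

\subsection{Cuts of small weight}

The power $X_M^d$ has $d$ coordinates of each type. To treat all $d$ together, we take countably many independent coordinates of each type. A \emph{cut} now means a $\pm1$-valued function that depends on finitely many of them. The first lemma shows that a cheap and nearly balanced cut is essentially decided by one coordinate.

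\begin{lemma}\label{lem:peel}
Let $f$ be a cut with $W^*(f)\le1+10\eta$. There are a coordinate $i$ on which $f$ depends and a sign $\sigma$ with the following property. If $\hat f$ equals $\sigma$ when $x_i=+$, equals $-\sigma$ when $x_i=-$, and equals $f$ otherwise, then
$$
W(f)\ge W(\hat f)+5\Pr[f\ne\hat f].
$$
\end{lemma}

\begin{proof}
By Observation~\ref{obs:factors}, every cut $\phi$ of a single factor has weight at least $(1-\eta)\sqrt{\Var\phi}$. Indeed, $\Var\phi\le1$ always, and $\Var\phi\le8\gamma$ if the poles are not separated. Put $J_i=\E\sqrt{\Var_if}$ and $J=\sum_iJ_i$. Then
$$
W_i(f)\ge(1-\eta)J_i,\qquad \E\Var_if\le J_i,\qquad \Var(\E[f\mid x_i])\le J_i^2,
$$
the last by the triangle inequality for the standard deviation. In particular, $J\le1+12\eta$. By (\ref{eq:ES}), $W(f)\ge(1-\eta)\Var f\ge1-\eta-|\E f|$. Hence $|\E f|\le11\eta$ and $\Var f\ge1-\eta$.

Choose $i$ with $J_i$ largest. By (\ref{eq:ES2}), $2(1-\eta)\le J(1+J_i)$. So $J_i\ge1-26\eta$ and $W_i(f)\ge1-27\eta$. By (\ref{eq:slice}), the slices at the two poles satisfy $W(f^\pm)\le111\eta$.

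Let $p_\pm\le1/2$ be the probability of the less frequent value of $f^\pm$. A nonconstant line has weight at least $1/2$, which exceeds the maximum of $H$. So (\ref{eq:ent}) gives $W(f^\pm)\ge p_\pm\ln(1/p_\pm)$. This first yields $p_\pm\le111\eta/\ln2<200\eta$, and then $W(f^\pm)\ge14p_\pm$. The more frequent values of $f^+$ and $f^-$ are opposite, because $|\E f|\le11\eta$. Let $\sigma$ be that of $f^+$.

Put $\Delta=\Pr[f\ne\hat f]=\mu(+)p_++\mu(-)p_-$. Passing from $f$ to $\hat f$ lowers the sum in (\ref{eq:slice}) by at least $14\Delta$. A line in dimension $i$ changes with probability at most $p_++p_-\le3\Delta$, so $W_i$ grows by at most $9\Delta$. \qed
\end{proof}

A \emph{list} is given by an infinite sequence of distinct coordinates of path types. Its value is the sign of the first of these coordinates that is at a pole, and is defined almost surely. Three lists $g_0,g_1,g_2$ \emph{follow} an infinite walk in the control digraph, with labels $y_0,y_1,\dots$, if the coordinates of $g_j$ have types $y_j,y_{j+3},y_{j+6},\dots$. Different lists may share coordinates.

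For a node $z$ of the control digraph and three cuts, define
$$
\Phi_z(f_0,f_1,f_2)=\sum_{j=0}^2\gamma^j\big(W(f_j)-1\big)+2\,\Big|\sum_{j=0}^2\gamma^j\,\E f_j-\xi(z)\Big| .
$$
The next lemma is the main step. Its constant does not depend on the number of coordinates.

\begin{lemma}\label{lem:lists}
For every node $z$ and all cuts $f_0,f_1,f_2$, there are lists $g_0,g_1,g_2$ that follow a walk from $z$ and satisfy
$$
\Phi_z(f_0,f_1,f_2)\ge\gamma\sum_{j=0}^2\gamma^j\Pr[f_j\ne g_j].
$$
\end{lemma}

\begin{proof}
We use induction on the sum, over $j$, of the number of coordinates on which $f_j$ depends. If $\Phi_z\ge2\gamma$, any lists that follow any walk from $z$ will do. So assume that $\Phi_z<2\gamma$. Since $W(f_j)\ge0$ and $|\E f_j|\le1$ for $j=1,2$, we obtain
\begin{equation}\label{eq:lead}
W(f_0)-1+2|\E f_0-\xi(z)|<2\gamma+3(\gamma+\gamma^2)<6\gamma .
\end{equation}
Hence $W^*(f_0)\le1+10\eta$, and Lemma~\ref{lem:peel} provides $i$, $\sigma$ and $\hat f_0$. In particular $f_0$ is not constant, which settles the base case. Put $\Delta=\Pr[f_0\ne\hat f_0]$. As $|\E f_0-\E\hat f_0|\le2\Delta$,
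\begin{equation}\label{eq:clean}
\Phi_z(f_0,f_1,f_2)\ge\Phi_z(\hat f_0,f_1,f_2)+\Delta .
\end{equation}

Therefore (\ref{eq:lead}) also holds for $\hat f_0$. This cut separates the poles on every line in dimension $i$. So $W(\hat f_0)\ge1-2\gamma$, and $|\E\hat f_0-\xi(z)|\le4\gamma$. If $i$ has type $y$, then $|\E\hat f_0-\sigma a_y|\le2\gamma$. By Observation~\ref{obs:digits}, $\sigma=1$ and $y$ labels an arc $z\to z'$.

Let $f_3$ be the slice of $f_0$ at the inner node of coordinate $i$. Then
$$
W(\hat f_0)-1=\gamma^3\big(W(f_3)-1\big),\qquad \E\hat f_0=a_y+\gamma^3\,\E f_3 .
$$
Together with (\ref{eq:arc}), this gives the identity
\begin{equation}\label{eq:rotate}
\Phi_z(\hat f_0,f_1,f_2)=\gamma\,\Phi_{z'}(f_1,f_2,f_3).
\end{equation}

The induction hypothesis gives lists $g_1,g_2,g_3$ for $f_1,f_2,f_3$ that follow a walk from $z'$. We may assume that $g_3$ avoids $i$. For this, rename its coordinates by a type-preserving injection that misses $i$ and fixes the coordinates on which $f_3$ depends. The renaming does not change $\Pr[f_3\ne g_3]$.

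Let $g_0$ be the list consisting of $i$ followed by $g_3$. Then $g_0,g_1,g_2$ follow a walk from $z$, and $\Pr[f_0\ne g_0]=\Delta+\gamma^3\Pr[f_3\ne g_3]$. The claim follows from (\ref{eq:clean}) and (\ref{eq:rotate}). \qed
\end{proof}

A walk need not be the true computation, because it may read letters that were never written. To detect this we use
$$
\rho(f,g)=\E\big[\,|f-g|+\theta(f-g)\,\big].
$$
The expression in brackets is $0$ where $f=g$, and lies between $1$ and $3$ elsewhere.

\begin{lemma}\label{lem:queue}
If $g_0,g_1,g_2$ follow a walk from $q_0$, then $\rho(g_1,g_2)\ge\omega(I(M))$. Equality holds for some such lists.
\end{lemma}

\begin{proof}
Let the walk use the transitions $(q_t,v_t)$, $t\ge0$. The types of $g_1$ are $u(q_0),u(q_1),\dots$, and those of $g_2$ are $v_0,v_1,\dots$. Let $n_t$ be the number of $t'<t$ with $v_{t'}\ne\square$. Delete the first $n_t$ coordinates of $g_1$ and the first $t$ coordinates of $g_2$, and let $\rho_t$ be the value of $\rho$ on the two remaining lists. There are three cases.

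(i) Suppose that $v_t=\square$. The leading coordinate of the second list does not occur in the first, and its poles have masses $(1-\lambda)(1\pm\theta)/2$. If the first list has value $\pm1$, this coordinate is at the opposite pole with probability $(1-\lambda)(1\mp\theta)/2$, and then contributes $2(1\pm\theta)$. So
$$
\rho_t=(1-\theta^2)(1-\lambda)+\lambda\rho_{t+1}.
$$

(ii) Suppose that $v_t\ne\square$ and the two lists have the same leading coordinate. Then $\rho_t=\lambda\rho_{t+1}$, and $v_t=u(q_{n_t})$.

(iii) Suppose that $v_t\ne\square$ and the leading coordinates are different. They are at opposite poles with probability at least $2/9$, so $\rho_t\ge2/9>\lambda$.

As long as only (i) and (ii) occur, each letter read is the oldest unread letter written, so the walk is the computation of $M$. If (iii) never occurs, the recurrences give $\rho_0=\omega(I(M))$. If it first occurs at step $t$, then $q_t$ is still the true state, so $t\notin I(M)$. In that case
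$$
\rho_0\ge\omega\big(I(M)\cap[0,t)\big)+\lambda^{t+1}\ge\omega(I(M)).
$$
For equality, follow the true computation, and at each reading step $t$ let $g_2$ use the coordinate in position $n_t$ of $g_1$, counting from $0$. \qed
\end{proof}

From now on we write
$$
\Lambda=1+\kappa\big(\omega(I(M))-\omega(I_0)\big).
$$
Consider a coordinate of type $R$. Let $f$ equal $\pm1$ when this coordinate is at the pole $\pm$, and let $f_0,f_1,f_2$ be its slices at $o_0,o_1,o_2$. The definition of $R$ gives
\begin{equation}\label{eq:root}
\begin{aligned}
W(f)&=1+\gamma\sum_{j}\gamma^j\big(W(f_j)-1\big)+\kappa\big(\rho(f_1,f_2)-\omega(I_0)\big),\\
\E f&=\gamma\Big(\sum_j\gamma^j\,\E f_j-\xi(q_0)\Big).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:root}
If a cut $f$ has $W^*(f)<1$, then $W^*(f)\ge\Lambda$, and $f$ depends on at least two coordinates of type $\square$.
\end{lemma}

\begin{proof}
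Apply Lemma~\ref{lem:peel}. Replacing $f$ by $-f$ if needed, we assume that $\sigma=1$. We have $W^*(\hat f)\le W^*(f)<1$ and $W(\hat f)\ge1-2\gamma$. So $|\E\hat f|\le\gamma$, and the type $y$ of coordinate $i$ has $|a_y|\le3\gamma$. This excludes the path types, whose biases are at least $9\gamma$. Type $K$ would give $W(\hat f)=1$. Hence $y=R$.

Let $f_0,f_1,f_2$ be the slices at the inner nodes. Take $g_0,g_1,g_2$ from Lemma~\ref{lem:lists} with $z=q_0$, and put $p_j=\Pr[f_j\ne g_j]$. Then $\rho(f_1,f_2)\ge\rho(g_1,g_2)-3(p_1+p_2)$. By (\ref{eq:root}) and Lemma~\ref{lem:queue},
\begin{align*}
W^*(f)\ge W^*(\hat f)&=1+\gamma\,\Phi_{q_0}(f_0,f_1,f_2)+\kappa\big(\rho(f_1,f_2)-\omega(I_0)\big)\\
&\ge\Lambda+(\gamma^4-3\kappa)(p_1+p_2)\;\ge\;\Lambda+\gamma^4p_2/2 .
\end{align*}
This proves the first claim.

The first two coordinates of $g_2$ have type $\square$, since the first two states are idle. If $f_2$ ignored the first of them, we would have $p_2\ge1/3$. If it ignored the second, we would have $p_2\ge\lambda/3$. Either way $W^*(f)\ge1-\kappa+\gamma^7/6>1$, a contradiction. \qed
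\end{proof}

\subsection{Congestion and central cut of $G_M$}

\begin{lemma}\label{lem:cong}
For some $r$, we have $\beta_r(G_M)\le(1+29\gamma)\,r/(4c)$.
\end{lemma}

\begin{proof}
Put $\tau=1+28\gamma$. In each factor, two independent nodes with distribution $\mu$ can be joined by a random path that uses a link of weight $w$ with probability at most $\tau w/2$. For $K$ and the path types, the unique path uses each link with probability at most $1/2$. In $R$, join opposite poles through a uniform inner node, and route all other pairs without using $\{o_1,o_2\}$. A link at a pole is then used with probability at most $1/6+4\gamma$, and has weight at least $1/3-\gamma$. Correcting the coordinates one at a time gives the same bound $\tau w/2$ in $X_M$.

Now take two independent uniform nodes of $G_M$. Follow this random path between their arrays, choosing a uniform bridge at each step. Each bridge is used with probability at most $\tau/(2c)$. In each array visited, choose an independent uniform node as a hub. Join both the entry node and the exit node to the hub, first along their own columns and then along the row of the hub.

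A column contains at most one port, and the hub lies in a given row with probability $1/N\le1/\ell$. So the pieces that start at ports use a given array link with probability at most $\tau/(2c)$. The two pieces that start at the chosen nodes add at most $2/N\le\gamma/(2c)$. Erase all loops. All probabilities are rational, so for some even $r$ the distribution is realized by $r/2$ paths for each ordered pair. Thus $m_r(G_M)\le(r/2)\,k^2(\tau+\gamma)/(2c)$. \qed
\end{proof}

\begin{lemma}\label{lem:cc}
$CC(G_M)=BW(G_M)=c$.
\end{lemma}

\begin{proof}
The network $X_M$ has only one coordinate of type $\square$. By Lemma~\ref{lem:root}, all its cuts have $W^*\ge1$, so Theorem~\ref{thm:lower} gives $BW(G_M)\ge c$. The sign of the coordinate of type $K$ has weight $1$ and mean $0$, so Theorem~\ref{thm:upper} gives $BW(G_M)\le c$. \qed
\end{proof}

\subsection{Bounds on the bisection width of powers of $G_M$}

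\begin{lemma}\label{lem:lb}
For every $d$, we have $b_d(G_M)\ge c\min\{1,\Lambda\}$.
\end{lemma}

\begin{proof}
Combine Lemma~\ref{lem:root} with Theorem~\ref{thm:lower}. \qed
\end{proof}

\begin{lemma}\label{lem:ub}
$b_\infty(G_M)\le c\min\{1,\Lambda\}$.
\end{lemma}

\begin{proof}
The bound $c$ follows from Lemma~\ref{lem:cc}. Take lists $g_0,g_1,g_2$ that give equality in Lemma~\ref{lem:queue}, and let $y_0,y_1,\dots$ be the labels of their walk. By (\ref{eq:arc}),
$$
\sum_j\gamma^j\,\E g_j=\sum_{t\ge0}\gamma^ta_{y_t}=\xi(q_0).
$$
Let $f_j$ equal $1$ if the first $n$ coordinates of $g_j$ are all inner, and equal $g_j$ otherwise. Then $\Pr[f_j\ne g_j]\le\lambda^n$, and (\ref{eq:slice}) gives $W(f_j)=1-\lambda^n$. Combine these three cuts into a cut $f$ as in (\ref{eq:root}). It is a cut of $X_M^{3n}$ with $W(f)\le\Lambda+6\kappa\lambda^n$ and $|\E f|\le\lambda^n$. Theorem~\ref{thm:upper} gives $b_{3n}(G_M)\le c\Lambda+O(n\lambda^n)$. Now let $n\to\infty$. \qed
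\end{proof}

Lemmas~\ref{lem:cong}--\ref{lem:ub}, with $\gamma\le\varepsilon/29$, prove the following theorem.

\begin{theorem}\label{thm:sim}
Given a queue machine $M$ and a rational $\varepsilon>0$, one can compute a connected $\varepsilon$-tight graph $G_M$, of even order and maximum degree $4$, such that
$$
b_\infty(G_M)=BW(G_M)\cdot\min\big\{1,\;1+\kappa\big(\omega(I(M))-\omega(I_0)\big)\big\}.
$$
\end{theorem}

\section{Limits of exact formulas}
\label{sec:limits}

\subsection{Undecidability of the product formula}

\begin{theorem}\label{thm:undec}
Fix a rational $\varepsilon>0$. From a Turing machine one can compute a connected $\varepsilon$-tight graph $G$, of even order $k$ and maximum degree $4$, such that
$$
BW(G^d)=BW(G)\,k^{d-1}\quad\text{for all }d\ge1
$$
if and only if the machine does not halt on the blank tape. In particular, stability is undecidable, and is $\Pi^0_1$-complete.
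\end{theorem}

\begin{proof}
Write a configuration as a word $C_1\cdots C_n\$$. The letter $C_j$ records the content of a tape cell, together with the state if the head is there, and all other cells are blank. The next value of a cell depends only on that cell and its two neighbors. So a finite control that remembers the last two cells can advance the configuration in a queue. On removing $C_j$, it outputs the new value of cell $j-1$. On removing $\$$, it outputs the new values of cells $n$ and $n+1$, followed by $\$$, and clears its memory. Each output has at most three letters.

Let $M$ work in rounds of two idle steps and one reading step. In the first round it appends the initial word $C_1\$$. In each later round it appends the output caused by the letter removed in the previous round. These words are padded to length three with a new letter $\#$, whose removal causes the empty output and leaves the memory unchanged. If $M$ removes a letter that contains the halting state, it enters a reading state and stays there. Unspecified transitions are arbitrary.

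Every letter eventually reaches the front of the queue. If the Turing machine never halts, then $I(M)=I_0$. If it halts, then $I(M)$ is a finite subset of $I_0$, so $\omega(I(M))<\omega(I_0)$. By Theorem~\ref{thm:sim}, $G_M$ is stable exactly in the first case. Finally, instability can be detected by computing $b_1,b_2,\dots$, so stability belongs to $\Pi^0_1$. \qed
\end{proof}

\begin{corollary}\label{cor:limits}
Fix a rational $\varepsilon>0$. The following hold for connected $\varepsilon$-tight graphs $G$ of even order $k$ and maximum degree $4$.
\begin{enumerate}
\item Suppose that an algorithm, given $G$, prints a finite or infinite sequence of rational numbers $L$, each satisfying $BW(G^d)\ge Lk^{d-1}$ for all $d$. Then for some stable $G$ all the numbers printed are smaller than $BW(G)$.
\item There is no computable function $D$ such that exactness of the product formula for all $d\le D(k)$ implies stability.
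\item If ZFC is consistent, the stability of some stable $G$ cannot be proved in ZFC.
\end{enumerate}
\end{corollary}

\begin{proof}
If any item failed, there would be a procedure that stops exactly on the stable graphs of this class. It would wait for $BW(G)$ to be printed, test the first $D(k)$ powers, or search for a proof, respectively. In the last case, note that instability is witnessed by a finite computation, so a consistent ZFC proves no unstable graph stable. By Theorem~\ref{thm:undec}, such a procedure would make the set of nonhalting machines recursively enumerable. \qed
\end{proof}

\subsection{A transcendental bisection constant}

For each factor whose powers are solved exactly in \cite{AF}, $BW(G^d)$ is a multiple of $k^{d-1}$ or of $(k^d-1)/(k-1)$. In general there is no formula of this kind, even if it may be chosen separately for each graph.

\begin{theorem}\label{thm:trans}
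For every rational $\varepsilon>0$ there is a connected $\varepsilon$-tight graph $G$, of even order and maximum degree $4$, for which $b_\infty(G)$ is transcendental. The sequence $BW(G^d)$ satisfies no linear recurrence with constant coefficients.
\end{theorem}

\begin{proof}
A queue machine can treat its queue, together with one letter held in its state, as a circular tape with a marked cell. A reading step advances along the tape, and an idle step inserts a cell. Let $M$ create three cells in its two initial idle steps, and then repeat the following phase. With $n$ cells, it counts through all $2^n$ binary words, making one revolution per word and no idle step. It then makes one revolution that inserts a new cell after every old one.

The phase with $n$ cells ends by step $O(n2^n)$, and the next phase begins with at least $4^n$ reading steps. So $I(M)$ is infinite, and it has consecutive elements $t<t'$ with $t'/t$ arbitrarily large. As $1/\lambda$ is an integer, $\sum_{t\in I(M)}\lambda^t$ is a Liouville number, and hence is transcendental. The sets $I(M)$ and $I_0$ first differ at $3\in I_0\setminus I(M)$. Since $\lambda<1/2$, we get $\omega(I(M))<\omega(I_0)$. By Theorem~\ref{thm:sim}, $b_\infty(G_M)$ is transcendental.

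If the integers $BW(G_M^d)$ satisfied a linear recurrence with constant coefficients, then $B(x)=\sum_db_d(G_M)x^d$ would be a rational function over $\mathbb{Q}$. The number $b_\infty(G_M)=\lim_{x\to1^-}(1-x)B(x)$ would then be rational. \qed
\end{proof}

\subsection{Approximation of the bisection constant}

We use Friedgut's junta theorem \cite{Fri} for alphabets of size $k$ (apply \cite[Theorem~3.7]{ST} to the clique $K_k$). It gives a computable function $n_0(k,c,\zeta)$ with the following property. If $f:\{1,\dots,k\}^d\to\{-1,1\}$ satisfies $\sum_i\E\Var_if\le c$ under the uniform distribution, then $\Pr[f\ne g]\le\zeta$ for some $\pm1$-valued $g$ that depends on at most $n_0$ coordinates.

\begin{theorem}\label{thm:approx}
There is an algorithm that, given a connected graph $G$ of even order and a rational $\varepsilon>0$, computes $b_\infty(G)$ with error at most $\varepsilon$.
\end{theorem}

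\begin{proof}
Give $G$ uniform masses and unit weights, and let $c=BW(G)$. Then $b_d(G)$ is the least weight of a cut of $G^d$ with mean $0$. We first claim that every cut $f$ of every power satisfies
\begin{equation}\label{eq:repair}
b_\infty(G)\le W(f)+5c\sqrt{|\E f|}.
\end{equation}
Assume that $a=\E f\ge0$, and let $z$ be $a/(1+a)$ rounded down to a multiple of $2^{-n}$. Add $n$ new coordinates, and use a minimum bisection of $G$ to turn the $j$th of them into a fair bit $\chi_j$. Change the value of $f$ to $-1$ wherever $\sum_j2^{-j}\chi_j<z$. The weight in the old dimensions does not grow. A line in the $j$th new dimension is cut, at cost $c$, with probability at most $\min\{2^{1-j},2z\}\le2\sqrt{2^{-j}a}$. These costs sum to at most $5c\sqrt a$. The new mean lies in $[0,2^{1-n}]$, so moving single nodes yields a bisection at an extra weight of $O(n2^{-n})$. Letting $n\to\infty$ proves (\ref{eq:repair}).

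Now let $f$ be a minimum bisection of $G^d$. As $G$ is connected, $\sum_i\E\Var_if\le W(f)\le c$. Take $g$ from the junta theorem, so that $|\E g|\le2\zeta$. Fix at random the coordinates that $g$ ignores. The resulting restriction $f'$ of $f$ has expected weight at most $b_d(G)$, and the expected value of $|\E f'|$ is at most $4\zeta$.

Let $U$ be the minimum of the right-hand side of (\ref{eq:repair}) over the finitely many cuts of $G^{n_0}$. By concavity of the square root, $U\le b_d(G)+10c\sqrt\zeta$ for every $d$. Therefore $U-10c\sqrt\zeta\le b_\infty(G)\le U$, and it suffices to choose $\zeta$ small enough. \qed
\end{proof}

\section{Conclusions}
\label{sec:concl}

When the bounds of \cite{AF} agree for a factor of even order, they give the bisection width of all its powers. We have shown that once they are allowed to differ by any fixed factor larger than $1$, no algorithm can tell whether the upper bound is exact. For connected factors of even order, the limiting constant can be approximated as closely as desired, but it need not be algebraic.

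The factors constructed here are very large, and our results do not exclude exact formulas for particular families. We leave open whether stability is decidable for trees, planar graphs or vertex-transitive graphs, and whether $b_\infty$ can be irrational for them. The corresponding decision problem for factors of odd order, where the upper bound of \cite{AF} is $CC(G)(k^d-1)/(k-1)$, also remains to be settled.

\end{document}
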